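# A Converse to the XOR Bound for Bayesian Networks with Decisive Real Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ling showed that a Bayesian network with at most $m$ parents per node cannot represent a function containing an $(m+1)$-XOR, and asked for a converse. We prove an exact converse, structure by structure, for functions that have *decisive* attributes: real attributes each of which can reverse the decision on its own at any example. The obstructions are the XORs *hidden* from the structure, in which every family misses an input bit.

An Augmented Naive Bayes without V-structures represents a function if and only if the function contains no hidden 3-XOR, provided that three decisive attributes are pairwise non-adjacent and have no common neighbouring attribute. The remaining attributes may be nominal. For general networks with at most $m\ge2$ parents per node, the same holds with $(m+1)$-XORs, provided that the centres of V-structures are decisive and that every attribute is unlinked to $m+1$ members of a fixed set of mutually unlinked decisive attributes. With two decisive attributes, or none, the converse can fail.

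## 1. Introduction

A Bayesian network specifies a joint distribution through a directed acyclic graph, its *structure*, and one conditional distribution per node. To classify with it, one singles out a class node $C$ with values $+$ and $-$, and calls the other nodes attributes. An example $x$ is labelled by the sign of the log-odds

$$\log\frac{p(+\mid x)}{p(-\mid x)}.$$

In an Augmented Naive Bayes (ANB), the class is a parent of every attribute. Naive Bayes has no further arcs, and Tree Augmented Naive Bayes (TAN) allows one further parent per attribute (Friedman et al., 1997). The *order* of a structure is its largest number of parents.

Which decision functions can a structure produce? Zhang and Ling (2002) gave a necessary condition: a network of order $m$ cannot represent a function containing an $(m+1)$-XOR. Their aim was a one-to-one correspondence between structures and functions. The missing half is a lower bound, that is, a condition on the labels that guarantees that a network exists.

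We supply this half when some attributes are real-valued and decisive. We first widen the notion of XOR to all the cubes of examples on which Zhang and Ling's cancellation argument works, and call these *hidden XORs*. We then prove the following.

1. Suppose an ANB has no V-structures, and three decisive attributes are pairwise non-adjacent with no common neighbouring attribute. Then hidden 3-XORs are the only obstruction (Theorem 2). A function is therefore representable as soon as every eight examples are, whatever the order and the number of attributes.
2. For a general network of order $m\ge2$, hidden $(m+1)$-XORs are the only obstruction, if the centres of V-structures are decisive and there are enough mutually unlinked decisive attributes (Theorem 3).
3. In both cases the labels determine the log-odds up to one positive constant (Theorem 1).

We assume no smoothness or monotonicity. Some assumption like decisiveness is needed, as Section 4.4 shows.

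## 2. Related Work

The log-odds of a Bayesian network is a sum of terms, one per family. Jaeger (2003), Roos et al. (2005) and Varando et al. (2015) use this form to study discrete classifiers. Without V-structures, every such sum is realized by a network. Varando et al. (2018) characterize the log-odds of Markov network classifiers by vanishing second differences, and deduce an XOR bound. These results identify the possible log-odds. They do not give a test on the labels for whether a suitable log-odds exists.

The XOR bound (Zhang & Ling, 2002; Ling & Zhang, 2002) is such a test in one direction. In it, each bit of the XOR controls one attribute. The first of these papers ends with the following conjecture.

**Conjecture 1** *A nominal function whose largest XOR has $m$ variables is represented by some network of order $m$.*

Read literally, this is false. The function $(x_1\wedge x_2)\vee(x_3\wedge x_4)$ is monotone, so it has no 2-XOR in that sense. Yet it becomes a 2-XOR once we impose $x_3=\neg x_2$ and $x_4=\neg x_1$, so it is not linear. This is the summability obstruction of threshold logic (Elgot, 1961). A converse must therefore allow attributes to share bits. On finite domains, linear programming duality gives a complete list of cancellation conditions (Scott, 1964), but their size grows with the domain.

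Our starting point is conjoint measurement, which derives additive representations from a few cancellation conditions on rich domains (Debreu, 1960; Luce & Tukey, 1964; Krantz et al., 1971). Decisiveness corresponds to its solvability axiom. The closest work is that of Bouyssou and Marchant (2009; 2010), who derive additive representations from ordered categories. In our terms, they treat Naive Bayes.

Representations with overlapping terms have been derived from richer data: preferences over lotteries (Bacchus & Grove, 1995), comparisons of differences (Engel & Wellman, 2010), and complete rankings, for models such as $u(x,z)+u'(y,z)$ (Qin & Rommeswinkel, 2017).

We have only one decision boundary. Once the other attributes are fixed, the classical theory recovers the log-odds up to a positive factor, but that factor is unrelated from one context to the next. The main new step is to show that the absence of hidden 3-XORs lets these factors be chosen coherently (Lemmas 4 and 5).

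## 3. Hidden XORs and Additive Scores

### 3.1 The Measures for Functions and Structures

Each attribute $i$ is either *nominal*, with a finite domain $X_i$, or *real*, with $X_i=\mathbb R$. Let $X=\prod_i X_i$, where finite sets have the discrete topology. We assume that all $n$ attributes lie in the Markov blanket of the class, since other nodes do not affect the log-odds.

**Definition 1** *The* families *of a structure $D$ are the set of parents of $C$ and, for each child $i$ of $C$, the set formed by $i$ and its parents other than $C$. A set of attributes is* covered *if it lies in a family. Two distinct attributes are* linked *if they form a covered pair, and* unlinked *otherwise. A* gap *is a minimal uncovered set. A* score *is a function $\sum_F g_F(x_F)$, with one term for each family $F$.*

The log-odds of any network with structure $D$ is a score. If $D$ has order $m$, families have at most $m$ elements and gaps have at most $m+1$.

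For a function $h$ and a set $S$ of attributes, put

$$\Delta_S h(x,y)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,h(y_T,x_{-T}).$$

Fix a reference example $o$, and call $h_S(x)=\Delta_S h(o,x)$ the *$S$-component* of $h$. It depends only on $x_S$, and Möbius inversion gives $h=\sum_S h_S$. If $\Delta_S h$ vanishes identically, then $h_T=0$ for all $T\supseteq S$. Hence, as in the Hammersley–Clifford theorem, $h$ is a score if and only if $\Delta_S h=0$ for every gap $S$. A continuous score can be written with continuous terms.

**Definition 2** *A* decision function *is a map $f:X\to\{-1,0,1\}$ for which $f^{-1}(1)$ and $f^{-1}(-1)$ are open. The value $0$ is a* tie. *The structure $D$* represents *$f$ if some network with structure $D$ and positive conditional probabilities or densities has log-odds of sign $f(x)$ at every $x$. A real attribute is* decisive *if, however the other attributes are fixed, varying it produces both $1$ and $-1$.*

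For example, a childless attribute is decisive in a network where it is Gaussian with equal variances and different means in the two classes, for every value of its other parents.

**Definition 3** *A* $k$-XOR *in $f$ is a collection of examples $x(v)$, $v\in\{-1,1\}^k$, not all ties, such that*

$$v_1\cdots v_k\,f(x(v))\ge0\quad\text{for all }v.$$

*An attribute* reads *bit $j$ if its value depends on $v_j$. A family* misses *bit $j$ if none of its attributes reads it. The XOR is* hidden *from $D$ if every family misses some bit.*

Reversing the inequality gives the same notion, since we can negate a bit. Substituting $v_kv_{k+1}$ for $v_k$ turns a hidden $k$-XOR into a hidden $(k+1)$-XOR. So excluding hidden $k$-XORs also excludes all smaller ones.

In Zhang and Ling's $(m+1)$-XOR, each attribute reads at most one bit, so it is hidden from every structure of order $m$. Their argument extends at once.

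**Lemma 1** *The sign of a score contains no hidden XOR.*

**Proof:** Each term of the score $h$ is independent of some bit, so $\sum_v v_1\cdots v_k\,h(x(v))=0$. On an XOR the summands would be nonnegative and not all zero. □

**Definition 4** *An* anchor set *for $f$ and $D$ is a set $K$ of at least three pairwise unlinked decisive attributes, called* anchors. *It is* sufficient *if the following holds for every gap $S$ other than a pair containing an anchor: there are distinct anchors $c_s$, $s\in S$, with $c_s$ unlinked to $s$.*

### 3.2 The Proof of the Converse for Scores

We begin with three attributes. This case is classical in substance: it is the passage from Reidemeister's (1929) closure condition to a group. We use Hölder's theorem in the following form: a nontrivial totally ordered group whose order is dense and Dedekind complete is order-isomorphic to $(\mathbb R,+)$.

**Lemma 2** *Let $f$ be a decision function on a product $Y_1\times Y_2\times Y_3$ of Euclidean spaces. Suppose that $f$ takes both labels whenever one factor varies and the other two are fixed, and that $f$ contains no 3-XOR in which each factor misses a bit. Then $f=\operatorname{sign}(u_1+u_2+u_3)$ for continuous surjections $u_j:Y_j\to\mathbb R$.*

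**Proof:** By connectedness, varying any one factor produces a tie. For $p\in Y_1$, call $f(p,\cdot)$ the *row* of $p$.

Suppose $f(p,y)>f(q,y)$. Then no $y'$ has $f(p,y')\le0\le f(q,y')$, because these four examples would form a 2-XOR in which each factor misses a bit. So the rows are totally ordered pointwise. Moreover, if $y'$ is a tie of one row, then all larger rows are positive at $y'$ and all smaller rows are negative there.

Let $L_1$ be the ordered set of rows. By the last remark, the map $Y_1\to L_1$ is continuous for the order topology. Hence $L_1$ is connected, so its order is dense and Dedekind complete. Define $L_2$ and $L_3$ in the same way.

The function $f$ descends to $L_1\times L_2\times L_3$. Along each coordinate it has exactly one tie, with $-1$ before it and $1$ after it. Let $l_1*l_2\in L_3$ be the value that completes $(l_1,l_2)$ to a tie. The operation $*$ is a decreasing bijection in each argument.

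Fix $e_1\in L_1$ and $e_2\in L_2$, and put $e=e_1*e_2$. Identify $L_1$ and $L_2$ with $L_3$ through the decreasing bijections $l_1\mapsto l_1*e_2$ and $l_2\mapsto e_1*l_2$. Then $*$ becomes an operation $\circ$ on $L_3$ that has identity $e$ and is an increasing bijection in each argument.

Given $p,q,r\in L_3$, form the following cube.

| | first factor, for $v_2=-1,\ 1$ | second factor, for $v_1=-1,\ 1$ |
|---|---|---|
| $v_3=-1$ | $q,\quad p\circ q$ | $e,\quad r$ |
| $v_3=1$ | $e,\quad p$ | $q,\quad q\circ r$ |

On the face $v_3=-1$, the four products are $q$, $q\circ r$, $p\circ q$ and $(p\circ q)\circ r$. Let the third factor take these values as a function of $(v_1,v_2)$. On the face $v_3=1$ the products are the same, except that the last is $p\circ(q\circ r)$.

Thus seven corners are ties, and factor $j$ misses bit $j$. The eighth corner must also be a tie, so $\circ$ is associative. Hence $(L_3,\circ)$ is an ordered group, and Hölder's theorem gives an isomorphism $\phi$ onto $\mathbb R$. Take $u_3=\phi(l_3)$, $u_1=-\phi(l_1*e_2)$ and $u_2=-\phi(e_1*l_2)$. □

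In the next three lemmas, $K$ is an anchor set and $f$ contains no hidden 3-XOR. A *context* $w$ is an assignment to the attributes outside $K$. We often use the fact that a family contains at most one anchor.

**Lemma 3** *In each context $w$ there are continuous surjections $u_c(\cdot\,;w):\mathbb R\to\mathbb R$ such that $f$ is the sign of*

$$h=\sum_{c\in K}u_c(x_c;w).\tag{1}$$

**Proof:** Split $K$ into $\{a\}$, $\{b\}$ and the rest. A cube in which each of these three blocks misses a bit is hidden from $D$. So Lemma 2 gives $f=\operatorname{sign}(u_a+u_b+u)$.

Take two anchors in the third block, and let them read bits 1 and 2 respectively. On the resulting rectangle, write $u=t_0+t_1v_1+t_2v_2+\delta v_1v_2$. Let $a$ read bit 1, with $u_a=-t_0-t_1v_1$. Let $b$ read bit 2, with $u_b=-t_2v_2$. The total is $\delta v_1v_2$, which gives a hidden 2-XOR unless $\delta=0$.

So all second differences of $u$ vanish, and $u$ is a sum of continuous functions of single anchors. Each of these anchors is decisive for every value of $u_a$. Hence its function is unbounded in both directions, and is onto. □

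**Lemma 4** *If the contexts $w$ and $w'$ agree on all attributes linked to the anchor $c$, then $u_c(\cdot\,;w')=\mu\,u_c(\cdot\,;w)+\nu$ for some $\mu>0$ and $\nu\in\mathbb R$.*

**Proof:** Write $u$ and $u'$ for the two functions, and take two other anchors $a$ and $b$. All further anchors stay fixed.

We first show that $u(p)-u(q)$ and $u'(p)-u'(q)$ always have the same sign. Let bit 1 select the value $p$ or $q$ of $c$, and let bit 2 select the context. Let $a$ read bit 2, choosing its values so that, in each context, $h$ takes opposite values at $p$ and $q$. If the two signs differed, this would be a 2-XOR. It would be hidden, since families containing $c$ miss bit 2 and all others miss bit 1. Therefore $u'=\psi\circ u$ with $\psi$ strictly increasing.

Now fix $s,t\in\mathbb R$. Let $c$ read bits 1 and 2, with $u=s+t(v_1+v_2)/2$, and let bit 3 select the context. Let $a$ read bits 1 and 3, and let $b$ read bits 2 and 3. In each context, choose their values to cancel the constant and linear terms of $h$ in $(v_1,v_2)$. Then $h=0$ in context $w$, and $h=\delta v_1v_2$ in context $w'$, where

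$$4\delta=\psi(s+t)+\psi(s-t)-2\psi(s).$$

Families containing $c$ miss bit 3, those containing $a$ miss bit 2, and all others miss bit 1. Hence $\delta=0$. A monotone solution of this equation for all $s,t$ is affine. □

The function (1) may be multiplied by a different positive number in each context without changing its sign. We now choose these numbers.

**Lemma 5** *The function $f$ is the sign of a function*

$$h(x)=r(w)+\sum_{c\in K}U_c(x_c;w),\tag{2}$$

*where each $U_c(\cdot\,;w)$ is onto $\mathbb R$ and depends on $w$ only through the attributes linked to $c$.*

**Proof:** Let $\bar u_c(\cdot\,;w)$ be $u_c$ in the context obtained from $w$ by resetting every attribute unlinked to $c$ to its reference value. By Lemma 4,

$$u_c(\cdot\,;w)=\mu_c(w)\,\bar u_c(\cdot\,;w)+\nu_c(w),\qquad\mu_c(w)>0.$$

Let $a\ne b$ be anchors, and put $\rho=\log(\mu_a/\mu_b)$. Let $i$ and $j$ be non-anchors, with $i$ unlinked to $a$ and $j$ unlinked to $b$. We claim that

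$$\Delta_{\{i,j\}}\,\rho=0.\tag{3}$$

Take a third anchor $c$, and keep any further anchors fixed. There are two cases.

(a) $i\ne j$. Take a rectangle of contexts in which $i$ reads bit 1 and $j$ reads bit 2. On it, write

$$\rho=t_0+t_1v_1+t_2v_2+\delta v_1v_2.$$

The function $\bar u_a$ does not depend on $x_i$, and $\bar u_b$ does not depend on $x_j$. So we can let $a$ read bits 2 and 3, and $b$ read bits 1 and 3, in such a way that

$$\bar u_a=v_3\,e^{-t_0-t_2v_2},\qquad \bar u_b=-v_3\,e^{t_1v_1}.$$

The remaining terms of (1) do not involve $v_3$. Let $c$ read bits 1 and 2 and cancel them. Then (1) equals

$$v_3\,\mu_b\,e^{t_1v_1}\left(e^{\delta v_1v_2}-1\right),$$

which has the sign of $\delta v_1v_2v_3$. Families containing $a$ miss bit 1, those containing $b$ miss bit 2, and all others miss bit 3. Hence $\delta=0$.

(b) $i=j$. Let $i$ read bit 1, and write $\rho=t_0+\delta v_1$. Let $a$ and $b$ read bit 2, with $\bar u_a=v_2e^{-t_0}$ and $\bar u_b=-v_2$. Let $c$ read bit 1 and cancel the remaining terms. Then (1) equals $v_2\,\mu_b(e^{\delta v_1}-1)$. Families containing $a$ or $b$ miss bit 1, and all others miss bit 2. Again $\delta=0$, and (3) is proved.

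Call an anchor *blind* to a set $T$ of non-anchors if it is unlinked to some member of $T$. By (3), the $T$-component of $\log\mu_c$ is the same for all anchors $c$ blind to $T$. Call this common component $\theta_T$, and put $\theta_T=0$ if no anchor is blind to $T$. Set

$$\lambda=\exp\Big(-\sum_T\theta_T\Big).$$

Then $\log(\lambda\mu_c)$ has no component on any set to which $c$ is blind. So $\lambda\mu_c$ depends only on attributes linked to $c$. Multiplying (1) by $\lambda$ gives (2), with $U_c=\lambda\mu_c\bar u_c$. □

We can now treat all the gaps.

**Theorem 1** *Let $f$ and $D$ have a sufficient anchor set, and let $k\ge3$ be at least the size of every gap. Then $f$ is the sign of a score if and only if it contains no hidden $k$-XOR. In that case:*

*(a) if every real attribute is unlinked to some anchor, the score can be chosen continuous;*

*(b) if every attribute is unlinked to some anchor, the score is unique up to a positive constant factor.*

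**Proof:** Necessity is Lemma 1. For sufficiency, take $h$ from Lemma 5. We show that $\Delta_Sh=0$ for every gap $S$. If $S$ is a pair containing an anchor, this follows directly from (2).

Otherwise let $S=\{s_1,\dots,s_d\}$, and take distinct anchors $c_j$ unlinked to $s_j$. None of them lies in $S$: if $d=2$ then $S$ contains no anchor, and if $d\ge3$ then the members of $S$ are pairwise linked. Take any box in which $s_j$ reads bit $j$ and all other attributes are fixed. On it, write

$$h=\delta\,v_1\cdots v_d+\sum_{j=1}^d t_j(v),$$

where $t_j$ does not depend on $v_j$.

The function $U_{c_j}$ is onto, and it depends neither on $s_j$ nor on the other anchors. So we can let $c_j$ read the bits other than $j$, in such a way that $U_{c_j}$ changes by $-t_j(v)$. Doing this for every $j$ leaves $h=\delta\,v_1\cdots v_d$.

A family containing $c_j$ misses bit $j$. A family containing none of the $c_j$ omits some $s_j$, because $S$ is uncovered, and then it misses bit $j$. Hence $\delta=0$, and $h$ is a score.

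(a) For an anchor $c$ and $p\in\mathbb R$, let $T_{c,p}(x)$ be the change in $h$ when $x_c$ is replaced by $p$. By (2), it does not depend on attributes unlinked to $c$, and it takes every real value as $p$ varies.

We show, by induction on $|R|$, that $h$ is continuous on every slice in which only a set $R$ of real attributes varies. The empty case is trivial. Otherwise take $i\in R$ and an anchor $c$ unlinked to $i$. We may evaluate $T_{c,p}$ with $x_i$ frozen, so it is continuous on the slice by induction.

Suppose $h(x)>t$. Choose $p$ with $h(x)>-T_{c,p}(x)>t$. The first inequality says that $f=1$ after $x_c$ is replaced by $p$, which is an open condition. The second is open on the slice. So $h>t$ near $x$ in the slice. The argument for $h(x)<t$ is symmetric.

(b) Let $h'$ be another score with sign $f$, and fix $w$. Then $h'=\sum_c u'_c(x_c)$. By using a second anchor to place a tie at any chosen value of $U_c$, we see that $u'_c=\psi_c\circ U_c$ with $\psi_c$ strictly increasing.

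Since $h$ and $h'$ have the same ties, $\sum_c\psi_c(t_c)=0$ whenever $r(w)+\sum_ct_c=0$. There are at least three summands, so this is Pexider's equation, and the $\psi_c$ are affine with a common slope $\lambda(w)>0$. Thus $h'=\lambda(w)h$.

Changing an anchor $c$ changes both scores by amounts that do not depend on attributes unlinked to $c$. So $\lambda$ does not depend on such attributes either. By hypothesis this covers every attribute, and $\lambda$ is constant. □

## 4. Representational Lower Bounds on Bayesian Networks

### 4.1 Scores as Log-Odds

Not every score is a log-odds, because conditional distributions must be normalized. Call a child of $C$ a *collider* if it has two non-adjacent parents, that is, if it is the centre of a V-structure.

**Lemma 6** *Let $h$ be a continuous score. Suppose that every collider is real, and that $h$ is unbounded above and below whenever one collider varies and the other attributes are fixed. Then $h$ is the log-odds of a network with structure $D$.*

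**Proof:** Write $h=g_0+\sum_ig_i$ with continuous terms, where $g_0$ belongs to the parents of $C$ and $i$ ranges over the children of $C$. Call $g_i$ *balanced* if, for every value of its other arguments, it is identically zero in $x_i$ or takes both signs. We make all the $g_i$ balanced without changing $h$. Fix a topological order, and a probability distribution $\pi_i$ on each $X_i$ with positive density.

(1) Treat the non-colliders in reverse order. Let $z$ denote the other arguments of $g_i$, and put $d(t,z)=g_i(t,z)-g_i(o_i,z)$. Define

$$A(z)=g_i(o_i,z)+\int\tanh d(t,z)\,d\pi_i(t).$$

This function is continuous. Unless $d(\cdot,z)$ is identically zero, the integral lies strictly between the infimum and the supremum of $d(\cdot,z)$. So $g_i-A$ is balanced, and its absolute value is at most 1 when $x_i=o_i$.

The parents of $i$ are pairwise adjacent. The last of them is therefore $C$ or a child of $C$, and its family contains all the attribute parents of $i$. Subtract $A$ from $g_i$ and add it to the term of that earlier family.

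(2) Treat the colliders in forward order. Suppose first that $i$ is a parent of another collider $j$. Let $M(t)$ be the maximum of $|g_i|$ over the arguments whose real coordinates lie in $[-|t|,|t|]$. Add $x_i(1+M(x_i))$ to $g_i$, and subtract it from $g_j$. For each fixed $z$, the new $g_i$ has the sign of $x_i$ when $|x_i|$ is large.

Otherwise, $x_i$ occurs only in $g_i$ and in the terms of later non-colliders. Set those non-colliders to their reference values and vary $x_i$. Then $h-g_i$ is bounded, so $g_i$ takes both signs.

(3) Fix $z$, and let $g=g_i(\cdot,z)$. If $g=0$, use $\pi_i$ in both classes. Otherwise put $q_0=\pi_i/(1+e^g)$ and

$$P=\int_{g>0}q_0(e^g-1),\qquad Q=\int_{g\le0}q_0(1-e^g).$$

Both numbers are finite and positive. Let $q$ be the density proportional to $Qq_0$ on $\{g>0\}$ and to $Pq_0$ elsewhere. Then $\int q(e^g-1)=0$, so $qe^g$ is also a density. Use $q$ in class $-$ and $qe^g$ in class $+$. These choices are measurable in $z$.

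Finally, give the class conditional log-odds $g_0$ given its parents, and give the remaining nodes any positive distributions. The log-odds of the network is $h$. □

For the score in Theorem 1, the unboundedness hypothesis holds along any decisive attribute $i$ that is unlinked to an anchor. Indeed, by (2) that anchor can add any constant to $h$ along a line in direction $i$, and the result must still take both signs.

### 4.2 ANB without V-Structures

**Theorem 2** *Let $D$ be an ANB without V-structures, and let $f$ have an anchor set. Suppose that every attribute is either unlinked to some anchor, or nominal and linked to all other attributes. Then the following are equivalent.*

1. *$D$ represents $f$.*
2. *For every eight examples, some network with structure $D$ agrees with $f$ on them.*
3. *$f$ contains no 3-XOR hidden from $D$.*

**Proof:** Clearly 1 implies 2, and 2 implies 3 by Lemma 1. Assume 3.

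Without V-structures, two attributes are linked exactly when they are adjacent. Every clique of attributes lies in the family of its last member, so all gaps are pairs. There is no chordless 4-cycle, since its last member would be a collider.

Let $\{i,j\}$ be a gap without an anchor. At most one anchor is linked to both $i$ and $j$, because two would form a chordless 4-cycle with them. So at least two anchors are unlinked to $i$ or to $j$. By hypothesis, each of $i$ and $j$ has at least one unlinked anchor. We can therefore assign distinct anchors to them, and the anchor set is sufficient.

Theorem 1, with $k=3$, gives a continuous score. There are no colliders, so Lemma 6 realizes it. □

In particular, three decisive attributes suffice if they are pairwise non-adjacent and have no common neighbouring attribute. When all attributes are decisive, suitable anchors almost always exist.

**Corollary 1** *Let $D$ be an ANB without V-structures that has three pairwise unlinked attributes and no attribute linked to all the others. If all attributes are decisive, then the three statements of Theorem 2 are equivalent. This covers Naive Bayes with $n\ge3$, and every TAN with $n\ge5$ whose attribute graph is not a star.*

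**Proof:** Among the largest sets of pairwise unlinked attributes, choose $K$ with the fewest common neighbours. It suffices to show that $K$ has none. Suppose $z$ is one, and take $y$ unlinked to $z$.

By maximality, $y$ is linked to some $c\in K$. It is linked to only one, since there is no chordless 4-cycle. So $K'=(K\setminus\{c\})\cup\{y\}$ is another largest set, and $z$ is not a common neighbour of $K'$.

Suppose some $z'$ is a common neighbour of $K'$ but not of $K$. Both $z$ and $z'$ are linked to two members of $K\setminus\{c\}$, so they are linked to each other. Then $z,c,y,z'$ is a chordless 4-cycle, which is impossible. Thus $K'$ has fewer common neighbours than $K$, a contradiction. □

### 4.3 General Bayesian Networks

We now allow V-structures, and the class may have parents.

**Theorem 3** *Let $D$ be any structure of order $m\ge2$. Suppose that every collider is decisive, and that $f$ has an anchor set in which every attribute is unlinked to at least $m+1$ anchors. Then $D$ represents $f$ if and only if $f$ contains no $(m+1)$-XOR hidden from $D$.*

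*Such an anchor set exists if all attributes are decisive and each is linked to at most $n/m^2-m-2$ others.*

**Proof:** Necessity is Lemma 1. A gap has at most $m+1$ members, so distinct anchors can be assigned to them greedily. Theorem 1 then gives a continuous score. By the remark after Lemma 6, that lemma applies and realizes the score.

For the last statement, there are at most $n$ nonempty families, each with at most $m$ members. So the graph of links has average degree at most $m(m-1)$. By Turán's theorem it has an independent set of size at least $n/m^2$. Every attribute is unlinked to at least $m+1$ members of this set. □

### 4.4 The Limits of the Converse

**Three bits are needed.** Consider Naive Bayes with three real attributes, and let

$$f=\operatorname{sign}\big(F(x_1,x_2)+x_3\big),\qquad F(s,t)=s+t+\tfrac14\sin s\,\sin2t.$$

In a hidden 2-XOR, some bit would be read by at most one attribute. This is impossible, because $F(x_1,x_2)+x_3$ is strictly increasing in each attribute.

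Suppose $f=\operatorname{sign}(u_1+u_2+u_3)$. Then $U(t)=-u_3(-t)$ is strictly increasing. The ties, together with $F(s,0)=s$ and $F(0,t)=t$, give $U(F(s,t))=U(s)+U(t)-U(0)$. This makes $F$ symmetric, but $F(\pi/2,\pi/4)\ne F(\pi/4,\pi/2)$. So hidden 2-XORs alone do not suffice in Theorem 2.

**Three anchors are needed.** Consider the ANB $A\to Y\to Z\to B$, where $A$ and $B$ are real, $Y\in\{0,1\}$ and $Z\in\{0,1,2\}$. Put

$$\gamma_0(a)=a,\qquad\gamma_1(a)=a+1,\qquad\gamma_2(a)=a+3+\tfrac12\sin a.$$

Let $f=\operatorname{sign}(b-a)$ when $y=0$, and $f=\operatorname{sign}(b-\gamma_z(a))$ when $y=1$. The set $\{A,B\}$ meets every requirement of Theorem 2 except its size.

Suppose $f$ contains a hidden XOR of any dimension. Keep one missed bit for each of the three maximal families, and fix all other bits at their values at a corner that is not a tie. Since $Z$ lies in two of these families, it now reads at most one bit. So its values lie in some pair $j<l$.

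The increasing homeomorphism $\gamma_l\gamma_j^{-1}$ moves every point to the right, so it is conjugate to a translation. That is, some increasing $U$ satisfies $U\circ\gamma_l=U\circ\gamma_j+1$. For $z\in\{j,l\}$, the function $f$ is then the sign of the score

$$\begin{cases}U(b)-U(a)&\text{if }y=0,\\ U(b)-U(\gamma_j(a))-\mathbf 1[z=l]&\text{if }y=1.\end{cases}$$

This contradicts Lemma 1. So $f$ contains no hidden XOR at all.

Nevertheless, $f$ is not the sign of a score. Suppose it were. The ties at $y=0$ force the score there to have the form $U(b)-U(a)$, with $U$ strictly increasing. The ties at $y=1$ then give $U\circ\gamma_z=U+\kappa_z$ for constants $\kappa_z$. Hence $\gamma_1\gamma_2(0)=\gamma_2\gamma_1(0)$, which says $4=4+\tfrac12\sin1$.

This contradiction uses only five values of $A$ and $B$. Restricting both attributes to those values gives a purely nominal function that has no hidden XOR and is not representable.

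## 5. Conclusion

Under the anchor hypotheses of Theorems 2 and 3, the cancellation argument behind the XOR bound is complete: whenever a structure fails to represent a function, a single hidden XOR shows it. That XOR needs at most eight examples for an ANB without V-structures, and at most $2^{m+1}$ for a general network of order $m\ge2$. The conclusion fails on purely nominal domains, and can fail with two anchors.

We have not determined how few anchors suffice in the presence of V-structures. Nor do our network theorems cover nominal colliders, where normalization restricts the log-odds, or a real attribute linked to all the others.
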